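# Robust Multi-Agent Reinforcement Learning without Common Knowledge of the Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust multi-agent reinforcement learning (MARL) is meant for agents that lack accurate knowledge of the model, including one another's rewards. Yet its solution concept, robust Nash equilibrium, presumes that all agents hold the same description of all uncertainty sets. We determine how much disagreement this concept can survive. Each agent trains on its own $\delta$-accurate estimate of a robust Markov game, and the resulting policies must form an $\epsilon$-equilibrium of the true game with probability $1-\rho$. With $N$ agents, $A$ actions each, $S$ states, a fixed discount factor and a shared random seed, the largest tolerable error is $\widetilde\Theta(\epsilon\rho/(NA\sqrt S))$. For stationary policies and fixed $N,A$, it is $\widetilde\Theta(\epsilon\rho/S)$. The impossibility results hold for every algorithm. Ordinary Markov games tolerate much more: the dependence on $A$ is only polylogarithmic, and the stationary tolerance is at least about $S^{-1/2}$. Robust equilibria thus require exponentially finer agreement in the number of actions, and quadratically finer agreement in the number of states, than ordinary ones.

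## 1 Introduction

Policies trained in simulation are deployed in environments that differ from the simulator. To address this sim-to-real gap with several agents, Zhang et al. [1] proposed robust Markov games [2] as a framework for MARL. Each agent maximizes its worst-case return over an uncertainty set, and the goal is a robust Markov perfect Nash equilibrium (RMPNE). Their motivating example is an agent that does not know the others' rewards accurately.

The framework moves this difficulty up one level. To compute its part of an RMPNE, an agent needs the *uncertainty sets* of all the others. If everyone uses the same inaccurate description of these sets, little is lost: an error $\delta$ costs $O(\delta)$ in exploitability, whatever the size of the game. But agents built by different parties hold different descriptions, and they may compute parts of different equilibria. We ask how closely their descriptions must agree, under the best possible training algorithm.

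**Contribution.** First, we give training rules that tolerate inverse-polynomial disagreement in every robust Markov game. Second, and mainly, we prove matching impossibility results. Third, we show that the uncertainty sets themselves cause much of this fragility. For a fixed discount factor, the tolerable errors are as follows.

| Policies | Robust Markov games | Ordinary Markov games |
|---|---|---|
| Markov | $\widetilde\Theta\big(\epsilon\rho/(NA\sqrt S)\big)$ | $\widetilde\Omega\big(\epsilon^3\rho/(N\sqrt S)\big)$ |
| Stationary, $N,A$ fixed | $\widetilde\Theta(\epsilon\rho/S)$ | $\widetilde\Omega(\epsilon^2\rho/\sqrt S)$ |

For two agents in a one-shot game, at small constant $\epsilon$ and $\rho$, an error of order $1/\log^2A$ is tolerable for Nash equilibrium. Robust Nash equilibrium requires error $O(1/A)$. Enlarging the uncertainty sets, regularizing, or randomizing the simulator cannot help, since our lower bounds cover all such methods. To our knowledge, these are the first bounds on the agreement that robust equilibria require.

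**Related Work.** Robust games originate in [3, 2]. Work following [1] has studied their computational complexity [4] and sample complexity [5, 6, 7], with one specification of the uncertainty sets for the whole system. The closest setting to ours is noisy zero-shot coordination [8], where cooperative agents train on private noisy copies of an environment. That work assumes a common prior, and gives a reduction and experiments. The failure of coordination under almost common knowledge goes back to the electronic mail game [9].

Our algorithms adapt known tools: the exponential mechanism [10], correlated sampling [11], sparse equilibria [12], and private multiplicative weights [13]. In particular, Hopkins et al. [14] combine backward induction with joint correlated sampling across states for replicable single-agent RL. They also prove lower bounds, but for a task that explicitly demands identical outputs. Here only an equilibrium is demanded, so any need for agreement must come from the game.

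Our lower bounds borrow $\mathbb Z_2$-covers of high-girth graphs from coarse geometry [15], and the idea of hiding a long curve in a Lipschitz map from [16, 17]. The square root in $S$ is the diffusive effect behind Raz's counterexample to strong parallel repetition [18]. The main new step is a slowly varying family of maps whose approximate fixed points cannot be tracked along any long path.

## 2 Problem Formulation

### 2.1 Robust Markov Games

We use the model of [1]. There are $N\ge2$ agents with $A\ge2$ actions each, $S\ge2$ states, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. At state $s$, agent $i$ has a nonempty compact set $\bar{\mathcal R}^i_s$ of reward functions from joint actions to $[0,1]$. There is also a nonempty compact set $\bar{\mathcal P}_s$ of transition kernels. The game is *ordinary* if all these sets are singletons.

For a product mixed profile $x$ and $V\in[0,H]^S$, define

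$$q^i_s(x,V)=\min_{R\in\bar{\mathcal R}^i_s,\;P\in\bar{\mathcal P}_s}\mathbb E_{a\sim x}\Big[R(a)+\gamma\sum_{s'}P(s'\mid a)V(s')\Big].$$

A joint Markov policy $\pi=(\pi_t)_{t\ge0}$ assigns a product profile to each time and state. Its robust values are the unique bounded solution of $V^i_t(s)=q^i_s(\pi_t(s),V^i_{t+1})$, and we write $V^i_\pi=V^i_0$. Let

$$\mathrm{Gap}_{\mathcal G}(\pi)=\max_{i,s}\ \sup_{\pi'^i}\big[V^i_{\pi'^i,\pi^{-i}}(s)-V^i_\pi(s)\big].$$

An *$\epsilon$-equilibrium* is a policy with gap at most $\epsilon$. An RMPNE is a stationary policy with gap zero. One always exists [2; 1, Proposition 2.2].

### 2.2 Private Estimates of the Game

Let $d(\mathcal G,\mathcal G')$ be the largest Hausdorff distance between corresponding uncertainty sets. Rewards are compared in the sup norm, and kernels in total variation, maximized over joint actions. If $d(\mathcal G,\mathcal G')\le\delta$, then

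$$|q^i_s(x,V)-q'^i_s(x',V')|\le H\delta+H\,\mathrm{TV}(x,x')+\gamma\|V-V'\|_\infty. \tag{2.1}$$

Hence the values of a fixed policy differ by at most $H^2\delta$, and its gaps by at most $2H^2\delta$.

**Definition 2.1.** A *training rule* gives each agent $i$ a map from an estimate $\hat{\mathcal G}^i$ and a shared random seed $\xi$ to a policy $\pi^i$. It is *$(\epsilon,\rho)$-reliable at error $\delta$* if

$$\Pr_\xi\big[\mathrm{Gap}_{\mathcal G}(\pi^1,\dots,\pi^N)>\epsilon\big]\le\rho\qquad\text{whenever }\max_i d(\hat{\mathcal G}^i,\mathcal G)\le\delta .$$

The *tolerance* $\delta^*$ is the supremum of the errors at which a reliable rule exists. We define $\delta^*_{\rm st}$ in the same way for rules that output stationary policies.

The seed is independent of the game and may include private randomness. The gap is evaluated after the seed is fixed, so the seed is not a correlation device. Some shared randomness is necessary, by the infection argument of [9] (see §B.2).

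**Proposition 2.2.** If the agents use independent seeds and $\epsilon+\rho\le1/8$, no rule is reliable at any $\delta>0$.

Throughout, tildes hide factors polylogarithmic in $N,A,S,H,1/\epsilon,1/\rho$.

## 3 Algorithms

A *Gibbs procedure* makes at most $n$ draws in sequence. Each draw selects one of at most $B$ options, with probability proportional to $\exp(\beta\cdot\text{score})$. The options, the decision to stop and the output joint policy depend only on previous draws. The scores may also depend on the game.

In our rules, every agent simulates the same procedure on its own estimate, and the seed couples the entire runs.

**Lemma 3.1.** Suppose that every score is $\kappa$-Lipschitz in the game. Suppose also that the output is an $\epsilon$-equilibrium whenever every draw is within $\alpha$ of the best available score. Then there is an $(\epsilon,\rho)$-reliable rule at error

$$\delta=\frac{\alpha\rho}{8\kappa\sqrt{n\ln 2N}\,\ln(2nB/\rho)}.$$

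Drawing stage profiles backward in time, or drawing a whole stationary policy at once, gives the following.

**Theorem 3.2.** For robust Markov games,

$$\delta^*=\widetilde\Omega\Big(\frac{\epsilon\rho}{H^{7/2}NA\sqrt S}\Big),\qquad \delta^*_{\rm st}=\widetilde\Omega\Big(\frac{\epsilon\rho}{H^2NAS}\Big).$$

Games with few models allow more error.

**Theorem 3.3.**

(i) For games in which every $\bar{\mathcal R}^i_s\times\bar{\mathcal P}_s$ has at most $K$ elements, the tolerance is $\widetilde\Omega\big(\epsilon^3\rho/(H^{15/2}N\sqrt S\log 2K)\big)$.

(ii) For ordinary games with $N,A$ fixed, the stationary tolerance is $\widetilde\Omega\big(\epsilon^2\rho/(H^4\sqrt S)\big)$.

The proofs are in §A.

## 4 Lower Bounds

### 4.1 Main Results

Below, $c,C>0$ are absolute constants.

**Theorem 4.1.** For all $N,A,S\ge2$ and $\epsilon,\rho\le c$,

$$\delta^*\le C\,\frac{\epsilon\rho\,\log(S/\rho)}{NA\sqrt S}.$$

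The logarithm can be dropped when $NA\ge C\log(S/\rho)$. The bound holds even if every agent knows the transitions and its own uncertainty sets exactly, and each set has $2^{O(NA)}$ elements.

These hard games end after one step, so policies with memory do not help. For two agents and small constant $\epsilon$, Theorems 3.2, 3.3(i) and 4.1 also determine the effect of the number of models. The tolerance is $\widetilde\Theta\big(\rho/(\min\{A,\log 2K\}\sqrt S)\big)$. For the impossibility half, use only $O(\log 2K)$ distinct actions, or the ordinary games of §B.2 when $K$ is small.

**Theorem 4.2.** For all $N,A\ge2$, $S\ge3$, $\rho\le c$ and $\epsilon\le c\gamma$,

$$\delta^*_{\rm st}\le C\,\frac{\epsilon\rho\,\log(1/\rho)}{\gamma S}.$$

### 4.2 From Reliable Rules to Tracking

We view a finite graph $X$ as a metric space whose edges are unit intervals. Consider games $\mathcal G_y$ indexed by its points, with the agents divided into *leaders* and *followers*. Assume $\rho\le10^{-5}$ and put $J=\lfloor10^{-5}/\rho\rfloor$.

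Cutting each step of a $\tau$-step walk into $J$ equal pieces gives points $y_0,\dots,y_{\tau J}$. A *lift* of the walk is a sequence of joint policies $\pi_l=(\pi^{\rm L}_l,\pi^{\rm F}_l)$ such that

$$(\pi^{\rm L}_l,\pi^{\rm F}_{l'})\text{ is an }\epsilon\text{-equilibrium of }\mathcal G_{y_l}\quad\text{whenever }|l-l'|\le1 .$$

When studying stationary rules, we require the policies in a lift to be stationary.

**Lemma 4.3.** Suppose $d(\mathcal G_y,\mathcal G_{y'})\le\lambda\,d_X(y,y')$. Let $\tau$ be even. Suppose a $\tau$-step simple random walk, started from its stationary distribution, has a lift with probability at most $\exp(-10^{-4}\tau/k)$. Then no rule is reliable at error $\lambda/J$ on disjoint unions of $k$ of these games.

### 4.3 Fixed Points That Cannot Be Tracked

On $\mathbb R^D$ we use the normalized quantities $\langle x,z\rangle=\frac1D\sum_jx_jz_j$, $|x|_1=\frac1D\sum_j|x_j|$ and $|x|_2^2=\langle x,x\rangle$. Double bars denote unnormalized norms. Let $\eta=1/800$.

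**Proposition 4.4.** There are absolute constants $L\ge1$ and $C_0$ with the following property. For all integers $r\ge3$, $n\ge1$ and $D\ge C_0(r+\ln n)$, there are a finite cubic graph $Y$ of girth greater than $100r$ and maps $f_y:\mathbb R^D\to[-1,1]^D$, indexed by the points of $Y$, such that:

(i) $\|f_y(v)-f_{y'}(v')\|_\infty\le L|v-v'|_1+2d_Y(y,y')/r$.

(ii) If $(y_l,v_l)_{l=0}^n$ satisfies $|v_l-f_{y_l}(v_l)|_1\le\eta$ and $|v_l-v_{l-1}|_1\le\eta$ throughout, then $\{y_l\}$ does not contain the vertex set of a path with $20r$ vertices.

Thus the maps change by only $O(1/D)$ per edge when $r$ is of order $D$, yet their fixed points cannot be followed. The proof is in §C.

In §D we realize these maps in robust games. Followers imitate leaders. A leader's nature player is induced to report the followers' strategy $v$ almost truthfully, and the leader is penalized for missing $f_y(v)$. We store $v$ in the mixed strategies at one state for Theorem 4.1, and in the value function for Theorem 4.2.

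## 5 Concluding Remarks

We have determined, up to logarithms, how accurately separately trained agents must know each other's uncertainty sets. Rich uncertainty sets protect an agent against errors in its own model, but they can make agreement on an equilibrium much harder.

Our bounds are worst-case, and they require equilibrium from every initial state, as RMPNE does. We have not determined the optimal dependence on $H$, or the dependence of $\delta^*_{\rm st}$ on $N$ and $A$. The rules of §3 are not computationally efficient.

## Broader Impact

A robustness guarantee proved for one shared specification may not transfer to independently built agents. The results suggest that agreeing on a seed and using few candidate models can both matter for such systems.

---

# Supplementary Material

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Take $\beta=\alpha^{-1}\ln(2nB/\rho)$. A draw misses the best score by more than $\alpha$ with probability at most $Be^{-\beta\alpha}$. So a run on the true game fails with probability at most $\rho/2$.

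Let $p$ and $p_i$ be the laws of the transcript on $\mathcal G$ and $\hat{\mathcal G}^i$, and put $\ell=\max_i|\ln(p_i/p)|$. Let $\nu=\beta\kappa\delta$. One draw contributes a term $w-\ln\mathbb Ee^w$ to $\ln(p_i/p)$, where $|w|\le\nu$ and the expectation is under $p$, given the past. By Hoeffding's lemma, this term has conditional mean in $[-\nu^2/2,0]$ and is conditionally $\nu$-sub-Gaussian. Hence, for $\lambda\ge1$,

$$\mathbb E_pe^{\lambda\ell}\le2Ne^{\lambda^2n\nu^2}.$$

Choose $\lambda=\sqrt{\ln2N}/(\nu\sqrt n)\ge1$. Jensen's inequality gives

$$\mathbb E_pe^{\ell}\le\exp(2\nu\sqrt{n\ln2N})=e^{\rho/4}.$$

The seed consists of independent standard exponential variables $\xi_o$, one for each transcript $o$. Agent $i$ selects $\arg\min_o\xi_o/p_i(o)$ and plays its part of the resulting policy. The reference choice $\arg\min_o\xi_o/p(o)$ has law $p$.

All $N+1$ choices equal $o$ if $\xi_oe^{\ell(o)}/p(o)<\xi_{o'}e^{-\ell(o')}/p(o')$ for every $o'\ne o$. This event has probability at least $p(o)e^{-\ell(o)}/\mathbb E_pe^\ell$. Summing over $o$, all choices agree with probability at least

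$$\mathbb E_pe^{-\ell}/\mathbb E_pe^\ell\ge(\mathbb E_pe^\ell)^{-2}\ge1-\rho/2.\qquad\square$$

### A.2 Proof of Theorem 3.2

Let $\mathcal X_M$ be the set of product profiles whose individual probabilities are multiples of $1/M$. It has at most $(M+1)^{NA}$ elements. It approximates every product profile within total variation $NA/M$.

*Markov policies.* Put $\alpha=\epsilon/(4H)$, $T=\lceil H\ln(2H/\epsilon)\rceil$ and $M=\lceil2HNA/\alpha\rceil$. For $t=T-1,\dots,0$ and each $s$, draw $\pi_t(s)\in\mathcal X_M$ with score

$$-\max_i\max_{x'^i}\big[q^i_s((x'^i,x^{-i}),V^i_{t+1})-q^i_s(x,V^i_{t+1})\big].$$

Here $V_{t+1}$ is the value of the policy already drawn, with $V_T=0$. Play uniformly from time $T$ on. By (2.1), scores are $2H^2$-Lipschitz in the game.

Stage payoffs are continuous, and concave in each agent's own strategy, so each stage game has an equilibrium. By (2.1), some option therefore scores at least $-\alpha$. If all draws are within $\alpha$ of the best, all stage gaps are at most $2\alpha$. Backward induction then gives

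$$\mathrm{Gap}\le2\alpha H+\gamma^TH\le\epsilon.$$

Apply Lemma 3.1 with $n=TS$.

*Stationary policies.* Make one draw from $\mathcal X_M^S$, with $M=\lceil4H^2NA/\epsilon\rceil$ and score $-\mathrm{Gap}$. By (2.1), rounding an RMPNE gives an option with gap at most $\epsilon/2$. Apply Lemma 3.1 with $\alpha=\epsilon/2$ and $\kappa=2H^2$. $\square$

### A.3 Proof of Theorem 3.3

(i) In the backward procedure, replace $\mathcal X_M$ by the profiles in which each agent is uniform on a multiset of $k$ actions. Then $\ln B\le Nk\ln A$. It suffices to show that some option still scores at least $-\alpha$ for $k=O((H/\alpha)^2\ln(NAK))$.

Sample actions $a^i_1,\dots,a^i_k$ independently from a stage equilibrium. The mean of a function $u$ under the product of the empirical distributions is the average, over shifts $(c_1,\dots,c_N)\in\mathbb Z_k^N$, of

$$\frac1k\sum_lu(a^1_{l+c_1},\dots,a^N_{l+c_N}).$$

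Each of these is a mean of $k$ independent terms. By convexity of the exponential, Hoeffding's bound applies to their average.

Take a union bound over agents, models, and either a pure deviation or no deviation. Some sample preserves all $NK(A+1)$ expected payoffs within $\alpha/2$. It then preserves the robust payoff of the profile, and of every mixed deviation, within $\alpha/2$.

(ii) Maintain a working model $(\tilde R,\tilde P)$, initially with zero rewards and uniform transitions. In each round, select a stationary equilibrium $\pi$ of the working model by a fixed convention, with values $V^i$. Define

$$e(i,s,a)=(R^i-\tilde R^i)(s,a)+\gamma\sum_{s'}(P-\tilde P)(s'\mid s,a)V^i(s').$$

Put $\alpha=\epsilon/(6H)$. The options are $(i,s,a,\pm)$, with score $\pm e(i,s,a)$, and "stop and output $\pi$", with score $2\alpha$. Scores are $H$-Lipschitz in the game.

After drawing $(i,s,a,\pm)$, update with step $\mu=\alpha/(2H^2)$. Add $\pm\mu$ to $\tilde R^i(s,a)$ and clip to $[0,1]$. Multiply $\tilde P(s'\mid s,a)$ by $e^{\pm\mu\gamma V^i(s')}$ and normalize.

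Suppose all draws are within $\alpha$ of the best. Then each update has score at least $\alpha$. By Hoeffding's lemma, it decreases the nonnegative potential

$$\sum_{s,a}\Big[\tfrac12\sum_i(R^i-\tilde R^i)^2+\mathrm{KL}(P\,\|\,\tilde P)\Big](s,a)$$

by at least $\mu\alpha-\mu^2H^2=\alpha^2/(4H^2)$. So the procedure stops within $n=O(H^2\alpha^{-2}SA^N(N+\ln S))$ draws, and we may truncate it there.

At stopping, $|e|\le3\alpha$ everywhere. The true evaluation and best-response Bellman operators therefore move $V^i$ by at most $3\alpha$. Both fixed points lie within $3\alpha H$ of $V^i$, so the gap is at most $\epsilon$. Apply Lemma 3.1. $\square$

## B Walks and Lifts

### B.1 Proof of Lemma 4.3

Suppose a reliable rule exists. For $\mathbf y\in X^k$, let $\mathcal G_{\mathbf y}$ be the disjoint union of the $k$ corresponding games. Run $k$ independent stationary walks, which together form a reversible chain.

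Cut one step of this chain into points $\mathbf y_0,\dots,\mathbf y_J$. For each pair with $|l-l'|\le1$, test the rule as follows: the true game and the leaders' estimates are $\mathcal G_{\mathbf y_l}$, and the followers' estimates are $\mathcal G_{\mathbf y_{l'}}$. Call the step *good* if all $3J+1$ tests yield $\epsilon$-equilibria.

Each test fails with probability at most $\rho$. We can therefore fix a seed for which a random step is good with probability at least $1-4\cdot10^{-5}>e^{-10^{-4}}$.

Goodness is unchanged by reversing a step. So the transition kernel $\mathsf K$ restricted to good steps is self-adjoint in $L^2$ of the stationary distribution. Since $\tau$ is even, Jensen's inequality for the spectral measure gives the Blakley–Roy inequality

$$\Pr[\text{all }\tau\text{ steps are good}]=(1,\mathsf K^\tau1)\ge(1,\mathsf K1)^\tau>e^{-10^{-4}\tau}.$$

On this event, the outputs of the rule lift all $k$ walks. By independence, all $k$ walks have lifts with probability at most $e^{-10^{-4}\tau}$, a contradiction. $\square$

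A *one-shot game* is one state followed by an absorbing state with zero reward. A union of $k$ such games can share the absorbing state, so it uses $k+1$ states. In all constructions, surplus actions are duplicates, and surplus agents have zero reward and no influence.

### B.2 A Coordination Game

Write $[\,\cdot\,]$ for clipping to $[-1,1]$. One leader and one follower have actions $\pm1$ and rewards

$$R^{\rm L}=\tfrac12+\tfrac12a^{\rm L}[a^{\rm F}+\theta],\qquad R^{\rm F}=\tfrac12+\tfrac12a^{\rm F}a^{\rm L},\qquad\theta\in[-2,2].$$

Call an agent *up* if its mean action is at least $1/2$, and *down* if it is at most $-1/2$. In a $1/8$-equilibrium:

- if $\theta=2$, the leader is up;
- if the leader is up, so is the follower;
- if the follower is up and $\theta\ge0$, so is the leader.

Along a lift, "the leader is up" therefore spreads in both directions while $\theta\ge0$. Symmetrically, "the leader is down" holds at $\theta=-2$ and spreads while $\theta\le0$.

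*Proof of Proposition 2.2.* A reliable rule has expected gap at most $\epsilon+\rho\le1/8$. By independence and bilinearity, the agents' seed-averaged strategies have gap at most $1/8$. They form a lift along any sufficiently fine grid from $\theta=2$ through $0$ to $-2$. At $\theta=0$, the leader is both up and down. $\square$

The same game shows that, even with a shared seed,

$$\delta^*_{\rm st}\le\delta^*=O(\epsilon\rho/\sqrt S). \tag{B.1}$$

To see this, scale the rewards by $8\epsilon$, and put $k=S-1$ and $m=\lceil\sqrt k\rceil$. Let $X$ be the path on $\{-2m,\dots,2m\}$. Set $\theta=0$ on $[-m,m]$, and interpolate linearly to $\theta=\pm2$ at $\pm2m$. Then $\lambda=8\epsilon/m$.

Suppose a walk visits $-2m$ and, after its next visit to $m$, reaches $2m$ before $-m$. It has no lift, because the leader would be both down and up at that visit to $m$. An infinite walk does this with probability $2/3$. The expected time to visit $-2m$ and then $2m$ is at most $32m^2$.

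By Markov's inequality, a walk of $\tau=192m^2\le768k$ steps thus has a lift with probability at most $1/2$. Lemma 4.3 gives (B.1).

### B.3 Walks on a High-Girth Graph

**Lemma B.1.** Let $Y$ be cubic with girth greater than $100r$. Obtain $X$ by subdividing each edge into $m$ edges. With probability at least $1-e^{-r}$, a walk of $\tau=1600rm^2$ steps on $X$ visits all vertices of some path of $Y$ with $20r$ vertices.

*Proof.* A *move* is an arrival at a vertex of $Y$ other than the last one visited. Given any history, the expected time to the next move is at most $m^2$. So each of the $800r$ blocks of $2m^2$ steps contains a move with conditional probability at least $1/2$. By Hoeffding's inequality, there are at least $200r$ moves, except with probability $e^{-100r}$.

The moves form a simple random walk on $Y$. Until its distance from its start reaches $20r$, that distance rises by one with probability at least $2/3$, and otherwise falls by one. It fails to reach $20r$ in $180r$ steps with probability at most $e^{-4r}$. The visited vertices form a connected set, which proves the claim. $\square$

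## C Proof of Proposition 4.4

### C.1 A Planar Vector Field

By [19], there is a cubic graph $Y_0$ with girth greater than $100r$ and $2^{O(r)}$ vertices. Number its edges $1,\dots,E$.

Choose edge weights $\nu_j\le2^{O(r)}$, all positive multiples of $10$, with the following property:

> (∗) No nonempty signed sum of weights of distinct edges on a path of length at most $28r$ is zero.

Such weights exist. There are $2^{O(r)}$ such sums, and for independent uniform weights from a set of size $B$, each vanishes with probability at most $1/B$. Put $W=\sum_j\nu_j$.

The vertices of $Y$ are pairs consisting of a vertex of $Y_0$ and a string $b\in\{0,1\}^E$. An edge *of index $j$* moves along edge $j$ of $Y_0$ and flips $b_j$. Thus $Y$ covers $Y_0$, so it is cubic with girth greater than $100r$. Distances between different components are infinite.

Each vertex $u$ of $Y$ defines a *track* in the plane,

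$$p_u(t)=\sum_{j=1}^Eb_j(u)\,\nu_j\min\{1,(t-j+1)_+\}\in[0,W].$$

For each point $y$ of $Y$, minimize over vertices $u$ to define

$$\psi_y(t,p)=\min_u\Big\{\frac{d_Y(y,u)}r+|p-p_u(t)|\Big\}.$$

Define the field $h_y=(h^1_y,h^2_y)$ by

$$h^1_y(t,p)=\big[\max\{-1-t,\ \min\{2-\psi_y(t,p),\ E+1-t\}\}\big],$$

$$h^2_y(t,p)=\tfrac12\big(\psi_y(t,p-1)-\psi_y(t,p+1)\big).$$

This field attracts toward the tracks of vertices near $y$. It points forward along them and backward elsewhere.

It takes values in $[-1,1]^2$. In the sup norm, it is $(W+1)$-Lipschitz in $(t,p)$ and $(1/r)$-Lipschitz in $y$. Moreover,

$$h^1_y=1\ \ (t\le-2),\quad h^1_y=-1\ \ (t\ge E+2),\quad h^2_y=1\ \ (p\le-1),\quad h^2_y=-1\ \ (p\ge W+1). \tag{C.1}$$

**Lemma C.1.** No point $(t,p)$ satisfies $\|h_y(t,p)\|_\infty\le1/2$ for all vertices $y$ of a path with $20r$ vertices.

*Proof.* Suppose such a point and path $\Pi$ exist. If $t\le0$, then $\psi_y(t,\cdot)=|\cdot|$ and $h^2_y=-[p]$. This gives $|p|\le1/2$ and hence $h^1_y=1$, which is impossible.

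So $t>0$, and the bound on $h^1_y$ gives, for all $y\in\Pi$,

$$\psi_y(t,p)\le\tfrac52,\qquad\text{and either }\ \psi_y(t,p)\ge\tfrac32\ \text{ or }\ t\ge E+\tfrac12. \tag{C.2}$$

The $4r$-neighborhood of $\Pi$ has diameter at most $28r$. By the girth bound, it is a tree that projects injectively to $Y_0$. In particular, its edges have distinct indices.

Let $j=\lceil t\rceil$. If this tree has an edge of index $j$, delete from $\Pi$ the vertices within distance $4r$ of that edge. They form a subpath with at most $8r+2$ vertices. A subpath $\Pi'$ with at least $6r-1\ge5r+2$ vertices remains.

No edge of index $j$ lies in the $4r$-neighborhood of $\Pi'$. For $u$ in this neighborhood, the numbers $p_u(t)$ therefore lie in one coset of $10\mathbb Z$. Let $p^*$ be an element of that coset nearest to $p$, and put $U=\{u:p_u(t)=p^*\}$.

Let $y\in\Pi'$ and $|p'-p|\le1$. Then $\psi_y(t,p')\le7/2$. So every minimizer $u$ has $d_Y(y,u)\le7r/2$ and $|p-p_u(t)|\le9/2$, and hence belongs to $U$. Consequently,

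$$\psi_y(t,p')=d_Y(y,U)/r+|p'-p^*|.$$

It follows that $h^2_y=-[p-p^*]$, so $|p-p^*|\le1/2$. By (C.2), every vertex of $\Pi'$ is within $5r/2$ of $U$. Also, $\Pi'$ is disjoint from $U$ unless $t\ge E+1/2$.

Take $u_1,u_2\in U$ nearest to the two ends of $\Pi'$. These ends are more than $5r$ apart, so the tree path from $u_1$ to $u_2$ contains an edge of $\Pi'$. This path has no edge of index $j$.

The difference $p_{u_2}(t)-p_{u_1}(t)=0$ is a signed sum of the weights of the path's edges with index below $j$. By (∗), there are no such edges. All its edges thus have index above $j$, so the whole path lies in $U$.

Hence $\Pi'$ meets $U$, which forces $t\ge E+1/2$. But then no edge has index above $j$, a contradiction. $\square$

### C.2 Folding the Plane into Sparse Vectors

Put $\Lambda=4n(W+1)$ and $M=2\Lambda(W+E+2)+4$, so that $\ln M=O(r+\ln n)$. Stretch the field by setting

$$F_y(\mu_1,\mu_2)=h_y\big((\mu_1-M/2)/\Lambda,\ (\mu_2-M/2)/\Lambda\big).$$

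This field is $1/(4n)$-Lipschitz in $\mu$. By (C.1), $F^i_y=1$ when $\mu_i\le2$, and $F^i_y=-1$ when $\mu_i\ge M-2$.

Define a curve in $\mathbb R^M$ by $\Gamma(t)_j=(1-|t-j|)_+$ for $j=1,\dots,M$ and $t\in[0,M]$. Extend it by constants outside this interval. It starts at $0$, and it is $1$-Lipschitz in $\ell_\infty$ and $2$-Lipschitz in $\ell_1$. Checking equal, adjacent and nonadjacent segments gives

$$\|\Gamma(t)-\Gamma(t')\|_\infty\ge\tfrac13\min\{1,|t-t'|\}\qquad(t,t'\in[0,M]). \tag{C.3}$$

*Locating a point on the curve.* Let $\mathrm{dist}(c)$ be the sup-norm distance from $c$ to the curve. When $\mathrm{dist}(c)<1/24$, define

$$\mathrm{loc}(c)=\min\big\{t+6\|c-\Gamma(t)\|_\infty:\ t\in[0,M],\ \|c-\Gamma(t)\|_\infty\le\tfrac18\big\}.$$

Let $\Gamma(t_0)$ be a nearest point, with $t_0\in[0,M]$. By (C.3), the objective at a feasible $t$ is at least $t_0+3\|c-\Gamma(t)\|_\infty-3\,\mathrm{dist}(c)$. At $t_0$ it equals $t_0+6\,\mathrm{dist}(c)$. Therefore

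$$t_0\le\mathrm{loc}(c)\le t_0+6\,\mathrm{dist}(c),\qquad\|c-\Gamma(\mathrm{loc}(c))\|_\infty\le7\,\mathrm{dist}(c). \tag{C.4}$$

Every minimizer also satisfies $\|c-\Gamma(t)\|_\infty\le3\,\mathrm{dist}(c)<1/8$. It remains feasible under small changes of $c$, so $\mathrm{loc}$ is locally $6$-Lipschitz.

*The map.* For $c=(c^1,c^2)\in\mathbb R^{2M}$, write $\zeta=\max_i\mathrm{dist}(c^i)$ and, where defined, $\mu_i=\mathrm{loc}(c^i)$. Let $\theta$ fall linearly from $1$ to $0$ as $\zeta$ goes from $0.01$ to $0.02$. Let $\chi$ do the same from $0.02$ to $0.03$. Both are constant outside these ranges.

Set $g_y(c)=0$ if $\zeta\ge0.03$. Otherwise, set

$$g^i_y(c)=\chi\cdot\Gamma\big(\mu_i+\theta F^i_y(\mu)-2(1-\theta)\big),\qquad i=1,2.$$

This map is locally, and hence globally, Lipschitz from $\ell_\infty$ to $\ell_1$, with an absolute constant $L\ge1$. Also,

$$\|g_y(c)\|_1\le2,\qquad\|g_y(c)-g_{y'}(c)\|_1\le4d_Y(y,y')/r.$$

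**Lemma C.2.** If $\|c-g_y(c)\|_\infty\le1/200$, then $\zeta\le1/200$, $\mu\in[2,M-2]^2$ and $\|F_y(\mu)\|_\infty\le1/4$.

*Proof.* If $\zeta\ge0.03$, both components of $g_y(c)=0$ lie on the curve. This gives $\zeta\le1/200$, a contradiction.

Suppose $0.02\le\zeta<0.03$, and choose $i$ with $\mathrm{dist}(c^i)=\zeta$. Then $g^i_y(c)=\chi\Gamma(\mu_i-2)$.

- If $\mu_i\le3$, this vector lies on the first segment of the curve, which gives the same contradiction.
- If $\mu_i>3$, some coordinate of $\Gamma(\mu_i)$ is at least $1/2$ and vanishes in $\Gamma(\mu_i-2)$. By (C.4), that coordinate of $c^i$ is at least $0.29$, again a contradiction.

Hence $\zeta<0.02$ and $\chi=1$. Both components of $g_y(c)$ then lie on the curve, so $\zeta\le1/200$ and $\theta=1$. By (C.4),

$$\|\Gamma(\mu_i+F^i_y(\mu))-\Gamma(\mu_i)\|_\infty\le0.04,\qquad0\le\mu_i\le M+0.03.$$

The boundary values of $F_y$ and (C.3) rule out $\mu_i\le2$ and $\mu_i\ge M-2$. Then (C.3) gives $|F^i_y(\mu)|\le0.12$. $\square$

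### C.3 Reducing the Dimension

For large enough $C_0$, there are vectors $u_1,\dots,u_{2M}\in\{\pm1\}^D$ with $|\langle u_j,u_{j'}\rangle|\le\eta$ for $j\ne j'$. Indeed, a random pair fails with probability at most $2e^{-D\eta^2/2}$, and a union bound applies. Define

$$\Phi v=(\langle v,u_j\rangle)_j,\qquad\Psi c=\sum_jc_ju_j,\qquad f_y(v)=\tfrac12\Psi g_y(2\Phi v).$$

We have

$$\|\Phi v\|_\infty\le|v|_1,\qquad\|\Psi c\|_\infty\le\|c\|_1,\qquad\|\Phi\Psi c-c\|_\infty\le\eta\|c\|_1.$$

The first two bounds show that $f_y$ maps into the cube and satisfies (i).

For (ii), put $c_l=2\Phi v_l$. Then $\|c_l-g_{y_l}(c_l)\|_\infty\le4\eta=1/200$. Lemma C.2 gives locations $\mu^{(l)}$ with $\|F_{y_l}(\mu^{(l)})\|_\infty\le1/4$.

By (C.4), consecutive locations give curve points within distance $14/200+2\eta<1/3$. By (C.3), the locations differ by at most $1$ in each coordinate. Since $F_y$ is $1/(4n)$-Lipschitz,

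$$\|F_{y_l}(\mu^{(0)})\|_\infty\le1/2\qquad\text{for every }l\le n.$$

Lemma C.1 completes the proof. $\square$

## D Proofs of Theorems 4.1 and 4.2

### D.1 Making Nature Report a Vector

Put $\eta'=\eta/4$ and $Q=\lceil4L^2/\eta'\rceil$. Let $Z\subset[-1,1]^D$ be the grid of multiples of $1/Q$. Write $\bar v$ for the coordinatewise clipping of $v$ to $[-1,1]$. The following is a standard Moreau-envelope estimate.

**Lemma D.1.** If $\phi$ is $L$-Lipschitz in $|\cdot|_1$, then

$$\Big|\min_{z\in Z}\big\{\phi(z)+Q|z|_2^2-2Q\langle z,v\rangle\big\}-\phi(\bar v)-e(v)\Big|\le\eta'/2,$$

where $e(v)=Q|\bar v|_2^2-2Q\langle\bar v,v\rangle$ does not depend on $\phi$.

*Proof.* The quadratic part minus $e(v)$ is at least $Q|z-\bar v|_2^2$. Equality holds if $z$ agrees with $\bar v$ on the clipped coordinates. Since $|\cdot|_1\le|\cdot|_2$, the difference in the statement is at least $-L^2/(4Q)$. Taking the grid point nearest to $\bar v$ shows that it is at most $(L+1)/Q$. $\square$

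### D.2 Proof of Theorem 4.1

Let $d=\lfloor A/2\rfloor$ and $D=\lfloor N/2\rfloor d\ge NA/9$. If $D\le C_1\log(S/\rho)$, for a large constant $C_1$, the claim follows from (B.1).

Otherwise, set

$$k=S-1,\quad m=\lceil\sqrt k\rceil,\quad r=\lfloor c_1D\rfloor,\quad\tau=1600rm^2,\quad n=\tau J.$$

For $c_1$ small and then $C_1$ large, we have $r\ge3$ and $D\ge C_0(r+\ln n)$. Take $Y$ and $f_y$ from Proposition 4.4.

*The game.* Divide the $D$ coordinates into blocks of size $d$, and give each block $b$ one leader and one follower. Norms and inner products within a block are normalized by $d$.

Identify each agent's actions with the vectors $\pm d\,e_j\in\mathbb R^d$. Mean actions then fill the unit ball of $|\cdot|_1$, which contains $[-1,1]^d$. Let $a^{\rm L},a^{\rm F}\in\mathbb R^D$ be the concatenated actions, and let $x,v$ be their means.

In the one-shot game $\mathcal G_y$, the candidate payoffs are

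$$\begin{aligned}\text{follower }b:&\quad\langle\sigma,a^{\rm F}_b-a^{\rm L}_b\rangle,&&\sigma\in\{\pm1\}^d,\\ \text{leader }b:&\quad\langle\sigma,a^{\rm L}_b-f_y(z)_b\rangle+Q|z|_2^2-2Q\langle z,a^{\rm F}\rangle,&&\sigma\in\{\pm1\}^d,\ z\in Z.\end{aligned}$$

They are bounded by $5Q$ in absolute value. The rewards are $\frac12+\omega\cdot\text{payoff}$, with $\omega=\epsilon/\eta'$. They lie in $[0,1]$ when $\epsilon\le c$.

Each set has $2^{O(D)}$ elements. Only the leaders' sets depend on $y$, so in the tests of §B.1 every agent knows its own sets exactly. By Proposition 4.4(i), $d(\mathcal G_y,\mathcal G_{y'})\le2\omega\,d_Y(y,y')/r$.

*Its equilibria.* In an $\epsilon$-equilibrium, every agent is $\eta'$-optimal in payoff units. Follower $b$ has robust payoff $-|v_b-x_b|_1$ and can attain $0$. Hence $|v-x|_1\le\eta'$.

For leader $b$, minimize over $\sigma$ and apply Lemma D.1 with $\phi(z)=-|x_b-f_y(z)_b|_1$. Its robust payoff is within $\eta'/2$ of

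$$-|x_b-f_y(\bar v)_b|_1+e(v).$$

It can choose $x_b=f_y(\bar v)_b$, so $|x-f_y(\bar v)|_1\le2\eta'$. Clipping does not increase distances, and therefore

$$|\bar v-f_y(\bar v)|_1\le3\eta'\le\eta.$$

Along a lift, both $v_l$ and $v_{l-1}$ are within $\eta'$ of $x_l$. Thus $(y_l,\bar v_l)$ satisfies the hypotheses of Proposition 4.4(ii).

Let $X$ be the $m$-fold subdivision of $Y$. By Lemma B.1, a walk on $X$ has a lift with probability at most $e^{-r}\le e^{-10^{-4}\tau/k}$, since $\tau\le6400rk$. Lemma 4.3 rules out reliability at error

$$\frac{2\omega}{rmJ}=O\Big(\frac{\epsilon\rho}{NA\sqrt S}\Big).\qquad\square$$

### D.3 Proof of Theorem 4.2

If $S\le C_1\log(1/\rho)$, use (B.1). Otherwise, set $D=S-2$, $r=\lfloor c_1D\rfloor$, $\tau=1600r$ and $n=\tau J$, and apply Proposition 4.4. Put $\omega=\epsilon/(\gamma\eta')$.

*The game.* There is one leader and one follower, with actions $\pm1$. The states are $1,\dots,D,\top,\bot$. State $\bot$ is absorbing and pays $0$. State $\top$ pays $1$ and moves to $\bot$.

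At state $j\le D$, the leader receives $(1+a^{\rm F})/2$. The follower has the two candidate rewards $\frac12\pm\frac14(a^{\rm F}-a^{\rm L})$. The candidate kernels are indexed by $\sigma\in\{\pm1\}$ and $z\in Z$:

$$P(j'\mid a)=4Q\omega(1-z_{j'})/D\qquad(j'\le D),$$

$$P(\top\mid a)=\omega\big(\sigma(a^{\rm L}-f_y(z)_j)+Q|z|_2^2+2Q\langle z,\mathbf 1\rangle+4Q\big).$$

These numbers are nonnegative, and their sum is at most $17Q\omega\le1/2$ when $\epsilon\le c\gamma$. The remaining probability goes to $\bot$. Again, $d(\mathcal G_y,\mathcal G_{y'})\le2\omega\,d_Y(y,y')/r$.

*Its equilibria.* Consider a stationary $\epsilon$-equilibrium, with mean actions $x_j$ for the leader and $v_j$ for the follower at state $j$. We use only deviations at time zero.

The follower's action does not affect transitions, and its robust reward is $\frac12-\frac14|v_j-x_j|$. Hence $|v_j-x_j|\le4\epsilon\le\eta'$.

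Let $w_j=2V^{\rm L}(j)-1$. The leader's values are at most $2$, so its Bellman equation gives

$$\|w-v\|_\infty\le68Q\omega\le\eta'/L$$

for small enough $c$. Stationarity is used here: the continuation values encode the same vector $v$ that is played at time zero.

Up to a term independent of its current action, the leader's stage payoff at $j$ is

$$\gamma\omega\min_{z\in Z}\big\{-|x_j-f_y(z)_j|+Q|z|_2^2-2Q\langle z,w\rangle\big\}.$$

Since $\gamma\omega=\epsilon/\eta'$, Lemma D.1 gives $|x_j-f_y(\bar w)_j|\le2\eta'$. Combining the three estimates with Proposition 4.4(i),

$$|v-f_y(v)|_1\le4\eta'=\eta.$$

Along a lift, we again have $|v_l-v_{l-1}|_1\le2\eta'$. By Proposition 4.4(ii) and Lemma B.1 with $m=1$, a walk has a lift with probability at most $e^{-r}$. Lemma 4.3 with $k=1$ rules out stationary reliability at error

$$\frac{2\omega}{rJ}=O\Big(\frac{\epsilon\rho}{\gamma S}\Big).\qquad\square$$
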